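# How many auxiliary traits can an association study use? Sharp limits for false discovery rate control with high-dimensional side information

Claude

*Autonomous unpublished manuscript*

**Abstract**

An association study can gain power by conditioning on results for other traits, and it has been suggested that conditioning on very many traits can reveal nearly all of its associations. We determine when this is possible. The answer depends on the expected number s of associations, and on a smaller number N which counts each association with the posterior probability given to it by the principal study alone. Suppose that the auxiliary traits predict association through a logistic model whose coefficients have ℓ₁ norm at most L. We give a polynomial-time procedure which controls the false discovery rate in finite samples, whatever the dependence between auxiliary traits, and attains oracle power when L² ≪ N. Exhaustive search attains oracle power when L² ≪ s. Both thresholds are sharp up to subpolynomial factors, the first under the hypergraph planted clique conjecture and the second unconditionally. For sparse normal means and moderate L, side information lowers the boundary for efficient discovery exactly to the Ingster–Donoho–Jin boundary, at which the presence of any association first becomes detectable.

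**KEYWORDS**
conditional false discovery rate, higher criticism, high-dimensional association study, planted clique, side information

## 1 | INTRODUCTION

A study of one trait at n variables can now be set beside studies of thousands of other traits at the same variables. Some of these share associations with the trait of interest. We do not usually know which ones, or how to combine them. This must be learnt from the principal study, which may contain few or no significant results.

The conditional false discovery rate (cFDR; Andreassen et al., 2013) uses one auxiliary trait. Liley and Wallace (2021) turned its output into a quantity which behaves like a p-value, and observed that the method could then be iterated over any number of traits. Other procedures accept many covariates at once and control the false discovery rate (FDR) in finite samples (Ignatiadis and Huber, 2021; Kim and Park, 2026; Lei and Fithian, 2018). These results leave open how strong the principal study must be before the other traits can help, and how many traits it can use.

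Our main contribution is to answer both questions, with matching upper and lower bounds, for any non-increasing density of non-null p-values. The quantity L² is roughly the number of traits which must be combined. When the principal study is too weak to find its associations unaided, there are three regimes.

| Regime | Polynomial time | Unlimited computation |
|---|---|---|
| L² ≪ N | oracle power | oracle power |
| N ≪ L² ≪ s | trivial power, under Conjecture 3.4 | oracle power |
| s ≪ L² | trivial power | trivial power |

'Trivial power' refers to the worst case over models in which the auxiliary data determine the set of associations exactly. The number of traits which are merely screened enters the upper bounds only through its logarithm. As secondary contributions, we (a) show that iterated cFDR needs an assumption beyond the usual one and (b) compute the phase diagram for rare and weak normal effects.

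We start with an example and definitions. We then state the procedure and its limits, compare them with earlier work, and specialise to normal effects. Longer proofs are in the Appendix.

### 1.1 | Motivating example

Liley and Wallace (2021, Section 5.5) simulated 1000 variables, of which 100 were associated with the principal trait. The principal p-values identified 19 of them. After conditioning in turn on 500 auxiliary traits, half of which were uninformative, 99 were identified. This suggests that enough auxiliary traits might compensate for an arbitrarily weak principal study.

To make the question precise, suppose that there are $n^{1-\beta}$ associations, each with expected Z-score $\sqrt{2r\log n}$, so that r is proportional to the number of individuals studied. Take β = 0.6. The principal study alone needs r > 0.6 to find most of its associations. Now suppose that an unknown combination of a few auxiliary traits, out of very many, marks the associations. We show that r > 0.1 then suffices, a sixfold saving in sample size. For 0 < r < 0.1 exhaustive search still succeeds, but any polynomial-time method which did so would refute a standard hardness conjecture.

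## 2 | REVIEW OF THE TESTING PROBLEM

### 2.1 | Definitions

Variable i has an association indicator $H_i\in\{0,1\}$, a principal p-value $P_i$ and a vector of features $x_i\in[-1,1]^K$ computed from the auxiliary studies, with $x_{i1}=1$. Write $S=\{i:H_i=1\}$. For a rejection set R, put

$$FDP=\frac{|R\setminus S|}{\max(|R|,1)},\qquad TDP=\frac{|R\cap S|}{\max(|S|,1)},$$

with expectations FDR and TDR. We call a procedure *valid* at level α if FDR ≤ α whenever

$$\text{given the features, } S \text{ and } (P_i)_{i\in S},\text{ the } P_i \text{ with } i\notin S \text{ are independent } U(0,1). \tag{1}$$

This places no restriction on the joint distribution of the auxiliary traits.

To study power we use the model of Scott et al. (2015). The features are fixed and arbitrary, the pairs $(H_i,P_i)$ are independent, and

$$\Pr(H_i=1)=\pi_i=\sigma(\theta\cdot x_i),\quad \|\theta\|_1\le L,\quad P_i\mid H_i=0\sim U(0,1),\quad P_i\mid H_i=1\sim F_1. \tag{2}$$

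Here $\sigma(z)=1/(1+e^{-z})$, L ≥ 1, and $F_1$ has a non-increasing density $f_1$. We write $s=\sum_i\pi_i$, $\varepsilon=s/n$ and $g(u)=F_1(u)-u$. The function g is concave and takes values in [0,1].

Natural features are the indicators $1\{Q_i^j\le q\}$ on which the cFDR is based, where $Q^j_i$ is the p-value for trait j and q runs over its observed values. Model (2) then covers log-odds which are additive in arbitrary functions of the $Q^j$. If k features each have a coefficient of size $k^{-1/2}$, their squared ℓ₁ norm is k. Conversely, any θ can be imitated using $O(L^2\log n)$ features (Appendix A.4). In this sense L² counts traits.

### 2.2 | Optimal procedure

For $t\in[0,1]^n$, consider rejecting when $P_i\le t_i$. The expected number of rejections is $D(t)=M(t)+G(t)$, where

$$M(t)=\sum_i t_i,\qquad G(t)=\sum_i\pi_i\,g(t_i).$$

Thus M is the number expected by chance and G is the excess. We define the *oracle power*

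$$\Pi(\alpha)=\max\{G(t)/s:\ M(t)\le\alpha D(t)\}. \tag{3}$$

Like the Benjamini–Hochberg procedure (B-H; Benjamini and Hochberg, 1995), this oracle bounds null probabilities by 1. The full Bayes oracle has power

$$\Pi^*(\alpha)=\max\Big\{\sum_i\pi_iF_1(t_i)/s:\ \sum_i(1-\pi_i)t_i\le\alpha D(t)\Big\}.$$

No valid procedure can attain $\Pi^*$ in general (Proposition 4.1). For rare and weak normal effects, however, the two oracles are asymptotically equivalent (Appendix A.8).

### 2.3 | Effective number of associations

Define

$$N=n\int_0^1\frac{\{\varepsilon f_1(p)\}^2}{1+\varepsilon f_1(p)}\,dp\ \le\ s. \tag{4}$$

For a randomly chosen variable, the posterior probability of association given only its p-value is $\eta(p)=\varepsilon f_1(p)/\{1-\varepsilon+\varepsilon f_1(p)\}$. If ε ≤ 1/2, then

$$N\le nE\,\eta(P)^2=s\,E\{\eta(P)\mid H=1\}\le 2N. \tag{5}$$

So N counts associations in proportion to how convincing they look. It can be large when no single variable is convincing.

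## 3 | LIMITS OF CONDITIONING ON MANY TRAITS

### 3.1 | Algorithm

We first combine the traits into one ranking, and then condition on that ranking once. The combination rests on the identity

$$E(1\{P_i\le u\}-u)=g(u)\,\pi_i,$$

which lets thresholded p-values stand in for the unobserved $H_i$. Write $\psi(z)=\log(1+e^z)$.

**ALGORITHM 1** Combine, condition and test

*Input:* the pairs $(P_i,x_i)$, a level α ∈ (0,1/2] and a tolerance δ ∈ (0,1/2]. Set $\rho=\delta^2/100$.

1. Assign the variables independently to folds $I_1,I_2,I_3$ with probabilities $\rho,\ \rho(1-\rho),\ (1-\rho)^2$. Put $I=I_2\cup I_3$.
2. For each $u=2^{-j}$ with $1\le j\le\lceil\log_2n\rceil$, form the vector $U=\sum_{i\in I_1}(1\{P_i\le u\}-u)x_i$. If $U_1>0$, then for all $s',L'\in\{1,\dots,n\}$ set $\hat y=s'U/U_1$ and find $\hat\theta$ minimising
$$\Psi(\vartheta)=\sum_{i=1}^n\psi(\vartheta\cdot x_i)-\vartheta\cdot\hat y\quad\text{over }\|\vartheta\|_1\le L'$$
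to within 1. Add the ranking of the variables by $\hat\theta\cdot x_i$ to a list $\mathcal L$, breaking ties by index.
3. Let $\mathcal T$ consist of the vectors $(t_i)_{i\in I}$ which are non-decreasing along some ranking in $\mathcal L$ and take values in the grid $\{\min(1,(1+\rho)^j\alpha/n):j\ge0\}$. Put
$$M_I(t)=\sum_{i\in I}t_i,\qquad \hat D(t)=\rho^{-1}|\{i\in I_2:P_i\le t_i\}|.$$
Choose $\hat t\in\mathcal T$ maximising $\hat D-M_I$ subject to $M_I\le(1-\delta/2)\alpha\hat D$. If no vector is feasible, take $\hat t\equiv1$.
4. Let $\bar t$ be the mean of $\hat t_i$ over $I_3$. Apply B-H at level α to the values $v_i=P_i\bar t/\hat t_i$, $i\in I_3$.

The algorithm is not told s, L or $F_1$.

**Theorem 3.1.** *Algorithm 1 is valid at level α. It runs in time polynomial in n, K, 1/δ and log(1/α).*

*Proof.* Condition on everything except the null p-values in $I_3$. The weights $w_i=\hat t_i/\bar t$ are then fixed and average 1, so the argument for weighted B-H applies (Genovese et al., 2006). Let $R_i$ be the number of rejections when $P_i$ is set to 0. Variable i is rejected exactly when $P_i\le\alpha w_iR_i/|I_3|$, and then $|R|=R_i$. A null variable therefore contributes at most $\alpha w_i/|I_3|$ to the FDR, and these terms sum to at most α.

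In step 2, the second derivative of Ψ along any difference of two feasible points is at most $nL'^2$. Hence $2nL'^2$ Frank–Wolfe steps suffice (Jaggi, 2013, Theorem 1). Step 3 is a dynamic programme along each ranking. It stores the least partial value of $M_I$ for each position, current grid value and count of rejections in $I_2$. □

Each Frank–Wolfe step brings in the one feature whose enrichment is least explained by those already used. Step 2 is therefore itself an iteration over traits.

**Theorem 3.2.** *There is an absolute constant $C_0$ such that, in model (2), if*

$$N\ge C_0\,\delta^{-12}L^2\log^2(nK/\alpha), \tag{6}$$

*then Algorithm 1 has $TDR\ge\Pi((1-\delta)\alpha)-\delta$.*

No condition is placed on the feature matrix, and K may be as large as the exponential of a power of N. The level α also enters logarithmically, so very stringent levels are covered. The proof is in Appendices A.1–A.4.

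### 3.2 | Exhaustive search

Given L, let $k=\lceil 8L^2\rho^{-2}\log(4n)\rceil$. *Algorithm 2* replaces step 2 by listing the rankings given by all vectors $(L/k)(e_1+\dots+e_k)$, where each $e_l$ is zero or a signed coordinate vector. It is valid by the proof of Theorem 3.1.

**Theorem 3.3.** *The conclusion of Theorem 3.2 holds for Algorithm 2 with s in place of N in (6).*

### 3.3 | Lower bounds

We now let $s,L,K,F_1$ depend on n, and define N from them by (4). Let $\mathcal M_n$ be the set of models (2) with these $L,K,F_1$ for which

$$s/2\le\sum_i\pi_i\le2s,\qquad\sum_i\pi_i(1-\pi_i)\le1/n.$$

In these models the side information is essentially perfect, since $S=\{i:\pi_i>1/2\}$ with probability at least 1 − 2/n. In particular, $\Pi^*(\alpha)\to1$ if s → ∞.

Our computational bound uses the following weak form of a conjecture of Zhang and Xia (2018). Luo and Zhang (2020) state it with the stronger conclusion that the lower limit exceeds 1/2.

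**Conjecture 3.4** (hypergraph planted clique). *Fix an edge size and τ > 0. Under the null, each possible edge on V vertices is present independently with probability 1/2. Under the alternative, all edges inside a uniformly random set of a given size, at most $V^{1/2-\tau}$, are added. For every randomised polynomial-time test, the sum of the two error probabilities has a positive lower limit as V → ∞.*

As is customary, we count real arithmetic as elementary; Ma and Wu (2015) discuss discretisation. For part (a) below, we assume that $s,L,K$ and $f_1$ can be computed, and $F_1$ sampled, in polynomial time.

**Theorem 3.5.** *Fix ω ∈ (0,1). Suppose that $n^\omega\le s\le n/4$, $L\ge\log^4n$, $L^4n^\omega\le K\le n^{O(1)}$ and*

$$N\le n^{-\omega}\min(L^2,s).$$

*(a) Under Conjecture 3.4, every randomised polynomial-time procedure satisfies*

$$\limsup_{n\to\infty}\ \inf_{\mathcal M_n}\,(TDR-FDR)\le0. \tag{7}$$

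*(b) If also $L^2\ge s\log^5n$, then (7) holds unconditionally for every procedure.*

*The procedure may know s, L and $F_1$.*

A valid procedure therefore has TDR at most α + o(1) somewhere in $\mathcal M_n$. This is the power obtained by ignoring the data and rejecting everything with probability α.

The proofs are in Appendices A.5–A.7. The difficulty in (a) is that we must manufacture p-values which are informative about a hidden set that we do not know. Their posterior probabilities η range over many orders of magnitude. We index rows by sets of hypergraph vertices of several sizes, and each size supplies rows at one level of posterior probability. The hypothesis on N is what ensures that every level has enough rows.

## 4 | RELATION TO OTHER METHODS

### 4.1 | Iterated cFDR

Side information cannot replace the principal study altogether.

**Proposition 4.1.** *Suppose that, given the features and S, the p-values are independent, null ones are uniform, and non-null ones have density $f_1\ge\lambda$, where λ < 1. Then every procedure valid at level α has $TDR\le1-\lambda+\alpha$, whatever the features.*

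*Proof.* Generate each non-null p-value from U(0,1) with probability λ, and otherwise from the density $(f_1-\lambda)/(1-\lambda)$. Let $S'\subseteq S$ be the variables of the second kind. Relabelling only $S'$ as associated leaves the data unchanged and preserves (1). The relabelled false discovery proportion $FDP'$ therefore has mean at most α. When $R\cap S$ is non-empty,

$$FDP'\ge\Big(1-\frac{|S'|}{|R\cap S|}\Big)_+\ge TDP-\frac{|S'|}{\max(|S|,1)}.$$

The outer inequality is trivial otherwise. Now take expectations. □

In the simulation of Section 1.1, non-null Z-scores were $N(0,3^2)$, so λ = 1/3. At level 0.05, no valid procedure can find more than 72% of the associations on average. The reported 99% reflects a further property of that simulation: the auxiliary traits were mutually independent among null variables. Assumption (1) does not imply this. Hutchinson et al. (2021) caution against iterating over covariates which capture the same feature. Algorithm 1 needs no such restriction.

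### 4.2 | Covariate-adaptive procedures

Finite-sample validity with learnt covariate effects is known, through masking (Lei and Fithian, 2018) or sample splitting (Ignatiadis and Huber, 2021), and Theorem 3.1 uses the latter idea. Kim and Park (2026) combine masking with a sparse fit, prove validity and study power by simulation. Asymptotic optimality is known for a single auxiliary statistic or a given ordering (Cai et al., 2019; Cao et al., 2022). We know of no earlier result which locates the signal strength or number of covariates at which oracle power is lost.

Boca and Leek (2018) regress thresholded p-values on covariates, and step 2 is an instance of the unbiased-loss method for noisy labels (Natarajan et al., 2013). Scanning over the threshold u, as in higher criticism (Donoho and Jin, 2004), is needed to reach N. A fixed threshold such as 1/2 gives a squared signal-to-noise ratio of order at most s²/n.

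### 4.3 | Weak supervision and planted problems

Yi et al. (2016) and Azar and Nadler (2024) showed that noisy or scarce labels narrow the computational gap in sparse Gaussian classification, with lower bounds for restricted classes of algorithms. Here the labels are p-values of widely varying reliability, associations are rare, and the bound applies to all polynomial-time algorithms.

Our reduction follows the approach of Ma and Wu (2015) to submatrix problems. Its cloning step is a rejection kernel in the sense of Brennan et al. (2018). Brennan and Bresler (2020) unfold hypergraphs into matrices, and conjecture that planted clique remains hard under certain leaks of information about the clique. Principal p-values are a leak of this general kind. We derive hardness under this leak from the conjecture without leakage.

## 5 | ASSESSMENT OF PERFORMANCE FOR RARE AND WEAK EFFECTS

Fix α ∈ (0,1/2], β ∈ (0,1), r > 0 and ℓ ≥ 0. Let the p-values be one-sided, with non-null Z-scores $N(\sqrt{2r\log n},1)$. Consider all models (2) with $\sum_i\pi_i$ within a factor 2 of $n^{1-\beta}$, with $L=n^{\ell/2}\log^4n$, and with $K=\lceil n^c\rceil$ for a fixed c > 2ℓ. Define

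$$\chi(\beta,r)=\begin{cases}1-2\beta+2r,& r\le\beta/3,\\ 1-(\beta+r)^2/(4r),&\beta/3\le r\le\beta,\\ 1-\beta,& r\ge\beta.\end{cases}$$

**Corollary 5.1.** *We have $N=n^{\chi+o(1)}$. If δ → 0 sufficiently slowly, then:*

1. *For ℓ < χ, Algorithm 1 has $TDR\ge\Pi^*(\alpha)-o(1)$, uniformly over these models.*
2. *For χ < ℓ < 1 − β, the same is true of Algorithm 2. Under Conjecture 3.4, every valid polynomial-time procedure has TDR ≤ α + o(1) along some sequence of models with $\Pi^*(\alpha)\to1$.*
3. *For ℓ > 1 − β and r < β, every valid procedure fails in this way.*

The proof is in Appendix A.8. When ℓ = 0, the first case is χ > 0, which is equivalent to

$$r>r^*(\beta)=\begin{cases}\max(0,\beta-1/2),&\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&\beta\ge3/4.\end{cases}$$

This is the boundary for testing whether there is any association at all (Donoho and Jin, 2004; Ingster, 1997). Without side information, the boundary for finding most associations is r = β (Arias-Castro and Chen, 2017). Auxiliary traits can therefore close the whole gap between detection and discovery. Under Conjecture 3.4, no efficient method can be guaranteed to go further.

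## 6 | DISCUSSION

Up to subpolynomial factors, a study can efficiently combine about N auxiliary traits, selected from a vastly larger collection. Its number of significant results is a poor guide to this, since N can be large when there are none. By Lemma A.1, N is governed by a population version of the squared higher criticism statistic, which depends on the principal p-values alone.

The results have limitations. Validity assumes independent null p-values, so linkage disequilibrium in the principal study is not covered. The power bounds assume a logistic model and a common non-null distribution. The constants in (6) are generous, and we have not assessed Algorithm 1 at practical sample sizes. The computational lower bound is conditional on Conjecture 3.4, and we do not know whether the planted clique conjecture for ordinary graphs would suffice.

## APPENDIX

In A.1–A.4 we write $\Pi=\Pi((1-\delta)\alpha)$ and assume Π > δ, since otherwise there is nothing to prove. This implies max g ≥ δ. We take $C_0$ sufficiently large and use $n\ge s\ge N$ freely. We call a ranking *accurate* if it orders a vector $\hat\pi$ with $\sum_i|\hat\pi_i-\pi_i|\le\rho s$.

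### A.1 | One threshold captures N

Put $F(u)=u+\varepsilon g(u)=n^{-1}\sum_i\Pr(P_i\le u)$ and $h(u)=s^2g(u)^2/\{nF(u)\}$. Let $h^*$ be the maximum of h over the thresholds in step 2, and let $j_0=\lceil\log_2n\rceil$.

**Lemma A.1.** *If max g ≥ δ and n ≥ 2/δ, then $N\le(2j_0+1+8\delta^{-2})h^*+2$.*

*Proof.* Let u be one of the thresholds. On (u,2u] we have $f_1\le F_1(u)/u$. Since $a^2/(1+a)$ increases in a, this interval contributes to (4) at most

$$\frac{n\varepsilon^2F_1(u)^2}{u+\varepsilon F_1(u)}\le\frac{2n\varepsilon^2\{g(u)^2+u^2\}}{F(u)}\le2h(u)+2n\varepsilon^2u.$$

These terms sum to at most $2j_0h^*+2n\varepsilon^2$.

Let $u_0=2^{-j_0}\le1/n$ and $a=sg(u_0)$. The interval $(0,u_0]$ contributes at most $sF_1(u_0)\le a+1$. This is at most $h^*+2$, because $h(u_0)\ge a^2/(1+a)\ge a-1$.

Finally, let $u^*$ maximise g. If $u^*\ge u_0$, some threshold u lies in $[u^*/2,u^*]$, and concavity gives g(u) ≥ δ/2. Otherwise $g(u_0)\ge g(u^*)-u_0\ge\delta/2$. In both cases $h^*\ge n\varepsilon^2\delta^2/4$, so $2n\varepsilon^2\le8\delta^{-2}h^*$. □

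### A.2 | The combination step

**Lemma A.2.** *Under (6), the list in Algorithm 1 contains an accurate ranking with probability at least 1 − ρ.*

*Proof.* Fix u attaining $h^*$, and put $y=\sum_i\pi_ix_i$. Then $y_1=s$, $|y_j|\le s$ and $EU=\rho g(u)y$.

Each $U_j$ is a sum of n independent terms bounded by 1 in absolute value. Since $\Pr(P_i\le u)\ge u$, the ith term has second moment at most $\rho\Pr(P_i\le u)$. The total variance is therefore at most $\rho nF(u)$. Set $\tau=\rho^2/(300L)$. As $sg(u)\le nF(u)$, Bernstein's inequality gives

$$\Pr\{\|U-EU\|_\infty>\tau\rho g(u)s\}\le2K\exp(-\tau^2\rho h^*/4).$$

By Lemma A.1, $h^*$ is at least a constant multiple of $\delta^2N/\log n$. Also $\tau^2\rho$ is a constant multiple of $\delta^{10}/L^2$. So (6) makes this probability at most ρ.

Outside that event, $U_1>0$ and $|U_j/U_1-y_j/s|\le2\tau/(1-\tau)\le4\tau$ for all j. Take $s'=\lfloor s\rfloor$ and $L'=\lceil L\rceil\le\min(2L,n)$. Then $\|\hat y-y\|_\infty\le4\tau s+1$.

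Put $\hat\pi_i=\sigma(\hat\theta\cdot x_i)$, and let Δ be the sum over i of the divergences $KL(\text{Bernoulli}(\pi_i)\,\|\,\text{Bernoulli}(\hat\pi_i))$. Then

$$\Delta=\Psi(\hat\theta)-\Psi(\theta)+(\hat\theta-\theta)\cdot(\hat y-y)\le1+3L(4\tau s+1)\le\rho^2s/9.$$

Each divergence is at least $(\sqrt{\pi_i}-\sqrt{\hat\pi_i})^2$. By the Cauchy–Schwarz inequality,

$$\sum_i|\hat\pi_i-\pi_i|\le2\sqrt{s\Delta}+\Delta\le\rho s.\qquad\square$$

### A.3 | The conditioning and testing steps

**Lemma A.3.** *Suppose that $\mathcal L$ depends only on the features, on $I_1$ and on the p-values in $I_1$. Suppose that it has at most $e^\Lambda$ members and contains an accurate ranking with probability at least 1 − ρ. There is an absolute constant $C_1$ such that, if*

$$s\ge C_1\rho^{-4}\{\Lambda+\log^2(n/\alpha)\},$$

*then steps 3 and 4 give TDR ≥ Π − δ.*

*Proof.* By Chebyshev's inequality, each of the events $\sum_{i\in I_1}\pi_i\le2\rho s$ and $|S|\le(1+\rho)s$ has probability at least 1 − ρ. Condition on $I_1$ and its p-values. Suppose that the first event holds and that $\mathcal L$ contains an accurate ranking. Write $G_I,D_I$ for G, D summed over I only. Put $\hat G=\hat D-M_I$ and $\operatorname{odds}(a)=a/(1-a)$.

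*A good candidate.* Let $t^\circ$ attain Π, and put $\Gamma=G(t^\circ)=\Pi s\ge\delta s$. Its constraint reads $M(t^\circ)\le\operatorname{odds}((1-\delta)\alpha)\Gamma$. Truncating $t^\circ$ at a maximiser $u^*$ of g cannot raise M or lower G. We may therefore assume that its entries lie in $[0,u^*]$, where g is non-decreasing.

Restrict $t^\circ$ to I, which lowers G by at most 2ρs. Next permute its entries into the order of $\hat\pi$. This cannot decrease $\sum_{i\in I}\hat\pi_ig(t_i)$, so it lowers $G_I$ by at most 2ρs. Finally, round each entry up to the grid. An entry t rises by at most ρt + α/n, and g falls by no more than its argument rises. The result $t'\in\mathcal T$ satisfies

$$G_I(t')\ge\Gamma-6\rho s,\qquad M_I(t')\le(1+\rho)M(t^\circ)+\alpha\le(1+2\rho)\operatorname{odds}((1-\delta)\alpha)\Gamma. \tag{A.1}$$

*Concentration.* Let $R_3(t)$ count the $i\in I_3$ with $P_i\le t_i$, and let $T_3(t)$ count those which also have $H_i=1$. The means of $\hat D$ and $R_3$ are $D_I$ and $(1-\rho)D_I$. The mean of $T_3$ lies in $[(1-\rho)G_I,\,s]$.

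By Chernoff's bound, each of these three variables is within $(\rho/3)\max(D_I,s)$ of its mean, except with probability $2\exp(-\rho^3s/27)$. The grid has $O(\rho^{-1}\log(n/\alpha))$ points, and a monotone vector is determined by how often it uses each one. Thus $\log|\mathcal T|\le\Lambda+O(\rho^{-1}\log^2(n/\alpha))$. With probability at least 1 − ρ, the bounds therefore hold for all $t\in\mathcal T$ together. We assume that they do.

Any feasible t has $D_I\le s+M_I\le s+\hat D/2$, which forces $D_I\le3s$. By (A.1), $D_I(t')\le3s$ as well. For all these vectors the deviations are at most ρs.

*The selected vector.* We have $\hat G(t')\ge\Gamma-7\rho s\ge(1-0.07\delta)\Gamma$. Also

$$\operatorname{odds}((1-\delta)\alpha)\le(1-\delta/2)\operatorname{odds}((1-\delta/2)\alpha).$$

With (A.1), these give $M_I(t')\le\operatorname{odds}((1-\delta/2)\alpha)\,\hat G(t')$, which says that $t'$ is feasible. Hence

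$$\hat D(\hat t)\ge\hat G(\hat t)\ge\Gamma-7\rho s\ge\delta s/2,\qquad G_I(\hat t)\ge\Gamma-8\rho s.$$

*The test.* It follows that $R_3(\hat t)\ge\hat D(\hat t)-5\rho s\ge(1-\delta/10)\hat D(\hat t)$. Feasibility then gives $|I_3|\bar t\le M_I(\hat t)\le\alpha R_3(\hat t)$. Each variable counted by $R_3(\hat t)$ has $v_i\le\bar t\le\alpha R_3(\hat t)/|I_3|$, so B-H rejects all of them. They include $T_3(\hat t)\ge\Gamma-10\rho s$ associations.

Collecting the four exceptional events, TDP ≥ Π − 11ρ with probability at least 1 − 4ρ. Thus TDR ≥ Π − 15ρ ≥ Π − δ. □

### A.4 | Proofs of Theorems 3.2 and 3.3

Theorem 3.2 follows from Lemmas A.2 and A.3 with Λ = 3 log n.

For Theorem 3.3 we use Maurey's sampling argument. Draw $e_1,\dots,e_k$ independently. Each equals $\operatorname{sign}(\theta_j)$ times the jth coordinate vector with probability $|\theta_j|/L$, and equals zero with the remaining probability. Put $\tilde\theta=(L/k)\sum_le_l$. By Hoeffding's inequality, for each i,

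$$\Pr\{|(\tilde\theta-\theta)\cdot x_i|>\rho/2\}\le2\exp\{-k\rho^2/(8L^2)\}\le1/(2n).$$

Some listed vector therefore has error at most ρ/2 at every i. Since log σ is 1-Lipschitz, it satisfies $|\sigma(\tilde\theta\cdot x_i)-\pi_i|\le\rho\pi_i$, so its ranking is accurate. Apply Lemma A.3 with Λ = k log(2K+1). □

### A.5 | A planted model

Let γ ∈ (0,1/2] and $k=\gamma^{-2}\log^2n$, and let $T\subseteq\{2,\dots,K\}$. In the *planted model*, the triples $(H_i,P_i,x_i)$ are independent and identically distributed. We have $H_i\sim$ Bernoulli(ε), and $P_i\mid H_i$ is as in (2). Given $(H_i,P_i)$, the features $x_{ij}$ with j ≥ 2 are independent signs. They have mean $\gamma H_i$ for j ∈ T, and mean 0 otherwise.

**Lemma A.4.** *Suppose that $k/2\le|T|\le2k$ and $\gamma^{-1}\log^2n=o(L)$. With probability 1 − o(1), uniformly in T, the conditional model given the features belongs to $\mathcal M_n$.*

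*Proof.* For x = ±1 we have $1+\gamma x=(1-\gamma^2)^{1/2}\exp(x\operatorname{artanh}\gamma)$. So (2) holds with $\theta_j=\operatorname{artanh}\gamma$ on T and an intercept of size $O(\log^2n)$. This gives $\|\theta\|_1=O(\gamma^{-1}\log^2n)$.

The sum $\sum_i\pi_i$ has mean s and variance at most s. Predicting $H_i=1$ when $\sum_{j\in T}x_{ij}>\gamma|T|/2$ errs with probability at most $\exp(-\log^2n/16)$, by Hoeffding's inequality. The Bayes error $E\min(\pi_i,1-\pi_i)$ is no larger. Chebyshev's and Markov's inequalities complete the proof. □

### A.6 | Proof of Theorem 3.5(a)

Replacing L by $\min(L,\sqrt s)$ shrinks $\mathcal M_n$ and preserves the hypotheses for large n. We may therefore assume $L^2\le s$. Put

$$m=\lfloor L^2/\log^8n\rfloor,\qquad\gamma=\frac1{\sqrt m\,\log n},\qquad k=m\log^4n.$$

Lemma A.4 applies, and $\gamma\sqrt s\ge\log^3n$.

Suppose that a polynomial-time procedure has $\inf_{\mathcal M_n}(TDR-FDR)\ge4c>0$ for infinitely many n. For large such n, in the planted model with $k/2\le|T|\le2k$, we have E(TDP − FDP) ≥ 3c. Thus TDP − FDP ≥ c with probability at least 2c. On this event both TDP and 1 − FDP are at least c. So with probability at least 2c − o(1),

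$$|R\cap S|\ge c\max(|R|,s/2). \tag{A.2}$$

We use the procedure to detect a clique. Fix an integer d ≥ 8/ω and set

$$\nu=\lceil n^{4/d}\rceil\le2n^{\omega/2},\qquad\kappa=\lceil\nu^{1/2-1/(8d)}\rceil,\qquad\phi=\kappa/\nu.$$

Then $\phi^d=o(n^{-2})$ and $\kappa^d\ge n$. The input is a hypergraph with edges of size 2d on 4ν vertices, which may contain a planted clique of size 4κ. Divide the vertices into four fixed parts $V_0,\dots,V_3$ of size ν.

A *guess* consists of distinct vertices $z_1,\dots,z_{2d}\in V_0$ and an integer κ′ ∈ [d,ν]. It is *correct* if all the $z_l$ are in the clique and $V_1$ contains exactly κ′ clique vertices. For each guess we perform the following run, with fresh randomness.

**Step 1: rows and columns.** Let b ≤ d be the least positive integer with $\kappa^b\ge L^2$. A row of *tier* a ∈ {0,…,d−1} is an a-subset W of $V_1$. A column is a b-subset J of $V_2$ or of $V_3$. The corresponding entry is +1 if

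$$W\cup J\cup\{z_1,\dots,z_{2d-a-b}\}$$

is an edge, and −1 otherwise. Different entries use different potential edges.

Keep all the columns from $V_3$, as *check columns*. From $V_2$ keep a uniformly random set of $K_0=\lceil k\phi^{-b}\rceil$ columns. There are enough of them because $k=o(\kappa^b)$. Also $K_0<K$ for large n, because $k\le L^2$ and

$$\phi^{-b}=\kappa^b(\nu/\kappa^2)^b\le L^2\kappa\nu^{1/4}=o(L^2n^\omega).$$

**Step 2: cloning.** Let $B_0$ and $B_1$ be the laws of m independent signs with means 0 and γ, respectively. Let $B_1'$ be $B_1$ conditioned on the event that γ times the sum of the signs is at most log(3/2). On this event $B_1/B_0\le3/2$. Since $\gamma^2m=\log^{-2}n$, Hoeffding's inequality shows that the event fails under $B_1$ with probability $\exp\{-\Omega(\log^2n)\}$. Hence $B_1'\le2B_0$ for large n.

Independently replace each entry by m signs, drawn from $B_1'$ if the entry is +1 and from $2B_0-B_1'$ if it is −1. Both laws are exchangeable, so they can be sampled by first drawing the sum. A fair sign becomes exactly m independent fair signs. Each row becomes m rows, so tier a now has $n_a=m\binom\nu a$ rows.

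**Step 3: attaching p-values.** Put $\phi_a=\binom{\kappa'}a/\binom\nu a$ for 0 ≤ a ≤ d, so that $\phi_0=1$. Draw $P_1,\dots,P_n$ independently from the density $1-\varepsilon+\varepsilon f_1$, and put $\eta_i=\eta(P_i)$.

If $\phi_{a+1}<\eta_i\le\phi_a$ for some a < d, then with probability $\eta_i/\phi_a$ give variable i a row drawn uniformly without replacement from tier a. In every other case, or if the tier is exhausted, give it a row of new fair signs.

**Step 4: testing.** Form K features from the $K_0$ kept columns, a constant, and further fair signs. Run the procedure on these features and the p-values to obtain R. Declare a clique if R is non-empty and the entries of some check column, summed over R, are at least $|R|^{1/2}\log n$.

The overall test performs these runs for every guess, and for every n with $\lceil n^{4/d}\rceil=\nu$. It declares a clique if any run does. This takes polynomial time.

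**Without a clique.** All entries are independent fair signs, so the check columns are independent of R. By Hoeffding's inequality, each check column triggers a declaration with probability at most $\exp(-\log^2n/2)$. There are polynomially many columns and runs, so the type-1 error tends to 0.

**With a clique.** Take n in the infinite set above. With probability 1 − o(1), each part contains (1+o(1))κ clique vertices. Condition on such a clique and consider a correct guess.

Call a row or column *marked* if its vertex set lies in the clique; clones inherit the mark. Before cloning, an entry is +1 if both its row and its column are marked, and all other entries are independent fair signs. Replacing $B_1'$ by $B_1$ for the former entries costs o(1) in total variation. After this replacement, all cloned entries are independent. They have mean γ where row and column are both marked, and mean 0 elsewhere.

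Let T be the set of kept marked columns from $V_2$. Its size is hypergeometric with mean (1+o(1))k, so $k/2\le|T|\le2k$ with probability 1 − o(1). At least one check column is marked.

Set $H_i=1$ if variable i receives a marked row. The marked fraction of tier a is exactly $\phi_a=(1+o(1))\phi^a$. A variable eligible for tier a draws from it with probability $\eta_i/\phi_a\le\eta_i^2/(\phi_a\phi_{a+1})$. By (5), the expected number of attempted draws from tier a, divided by $n_a$, is at most

$$\frac{2N}{\phi_a\phi_{a+1}n_a}=O\Big(\frac Nm\,\nu^{1/2+(2a+1)/(8d)}\Big)=O\big(n^{-\omega}\nu^{3/4}\log^8n\big)=o(1). \tag{A.3}$$

Consider j draws from an urn containing $n_a$ balls of two colours. The colour sequences with and without replacement differ in total variation by at most $4j/n_a$ (Diaconis and Freedman, 1980, Theorem 4). Apply this to each of the d tiers, conditionally on the p-values and on which variables draw. By (A.3), at total cost o(1) we may take the marks to be independent, with probability $\phi_a$ in tier a.

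Given the p-values, the $H_i$ are then independent Bernoulli($\eta_i$), except that $H_i=0$ when $\eta_i\le\phi_d$. Removing this exception costs at most $n\phi_d=o(1)$.

The triples $(H_i,P_i,x_i)$ are therefore within o(1) of the planted model, and (A.2) holds with probability at least 2c − o(1). Given the $H_i$ and R, the sum over R of a marked check column has variance at most |R|. Under (A.2), its mean is

$$\gamma|R\cap S|\ge c\gamma(|R|s/2)^{1/2}\ge2^{-1/2}c\,|R|^{1/2}\log^3n.$$

By Chebyshev's inequality, the run declares a clique with probability at least c when n is large.

Every edge used by a run contains $z_1$ and meets $V_0$ only in guessed vertices. Runs with disjoint guessed vertices are therefore independent given the clique. The number of disjoint correct guesses tends to infinity, so the type-2 error tends to 0 along our sequence of n. This contradicts Conjecture 3.4. □

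### A.7 | Proof of Theorem 3.5(b)

Use the planted model with $\gamma=s^{-1/2}$, so that $k=s\log^2n$. Include each j ≥ 2 in T independently with probability $q=k/(K-1)=O(n^{-\omega})$. By Lemma A.4, it suffices to show that E(TDP − FDP) ≤ o(1) under this mixture.

Let $\xi_i$ be the posterior probability that $H_i=1$, given all the data and all the other indicators. Given the other variables' indicators and data, the events {j ∈ T} are independent, with probabilities

$$q_j=\frac{q\,l_j}{1-q+q\,l_j},\qquad l_j=\prod_{i'\in S\setminus\{i\}}(1+\gamma x_{i'j}).$$

The likelihood ratio contributed by $x_i$ is $Z_i=\prod_j(1+\gamma q_jx_{ij})$. Hence $\xi_i\le\eta(P_i)(1+Z_i)$.

Condition on S, with i ∈ S and $|S\setminus\{i\}|\le2s$. The columns are independent. Writing $E_0$ for expectation over fair signs,

$$Eq_j^2=q^2E_0\frac{l_j^2}{1-q+q\,l_j}\le2q^2(1+\gamma^2)^{2s}\le2e^2q^2.$$

It follows that $EZ_i=\prod_j(1+\gamma^2Eq_j^2)\le\exp(2e^2q\log^2n)\le2$ for large n. Given S, the variables $P_i$ and $Z_i$ are independent. So (5) yields

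$$E(\xi_i\mid H_i=1)\le6N/s+o(1)=o(1),\qquad E\sum_i\xi_i^2=E\sum_i\xi_iH_i=o(s).$$

For any procedure and any fixed C > 2, the Cauchy–Schwarz inequality gives

$$E\big[|R\cap S|\,1\{|R|\le Cs\}\big]=E\Big[1\{|R|\le Cs\}\sum_{i\in R}\xi_i\Big]\le\Big(Cs\,E\sum_i\xi_i^2\Big)^{1/2}=o(s).$$

With probability 1 − o(1) we have s/2 ≤ |S| ≤ 2s. The event |R| ≤ Cs therefore contributes o(1) to the TDR. When |R| > Cs and |S| ≤ 2s, we have FDP ≥ 1 − 2/C. Thus E(TDP − FDP) ≤ 2/C + o(1), and C is arbitrary. □

### A.8 | Proof of Corollary 5.1

By (4), N is within a factor 2 of $sE\min\{1,\varepsilon f_1(P)\}$, where $P\sim F_1$. Write a non-null Z-score as $(\sqrt r+y)\sqrt{2\log n}$. Then y has density $n^{-y^2+o(1)}$, and $\varepsilon f_1=n^{r-\beta+2y\sqrt r+o(1)}$. Laplace's method gives the exponent of N as

$$1-\beta+\max_y\{\min(0,r-\beta+2y\sqrt r)-y^2\}.$$

In the three ranges of r, the maximum is attained at $y=\sqrt r$, $y=(\beta-r)/(2\sqrt r)$ and y = 0, respectively. This gives χ.

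We next compare the two oracles. For each fixed a ∈ (0,1), we claim that

$$\sup_u\{F_1(u)-F_1(au)\}\to0. \tag{A.4}$$

Let z(u) be the upper u-quantile of the standard normal distribution, and fix $u_1<1/2$. For $u>u_1$ we have $F_1(au)\ge F_1(au_1)\to1$. For $u\le u_1$, the normal hazard rate at z exceeds z, so

$$F_1(u)-F_1(au)\le z(au)-z(u)\le\log(1/a)/z(u_1).$$

Letting $u_1\to0$ proves (A.4).

Let t attain $\Pi^*(\alpha)$. Since α ≤ 1/2, its constraint gives M(t) ≤ 2s. Fix ζ ∈ (0,1) and put a = αζ/4. Then $M(at)\le\alpha\zeta s/2$, while (A.4) gives $G(at)\ge s\{\Pi^*(\alpha)-\zeta\}$ for large n. If $\Pi^*(\alpha)\ge2\zeta$, the vector at is therefore feasible for Π(α/2). In all cases,

$$\Pi((1-\delta)\alpha)\ge\Pi(\alpha/2)\ge\Pi^*(\alpha)-2\zeta$$

for large n, uniformly over the models.

Since ζ is arbitrary, the positive statements follow from Theorems 3.2 and 3.3. In cases 2 and 3 we have χ < min(ℓ, 1−β), so the negative statements follow from Theorem 3.5 with ω sufficiently small. □
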